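\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=\alph*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks
\def\e{\mathrm{e}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\ket#1{|#1\rangle}
\def\bra#1{\langle#1|}
\def\proj#1{|#1\rangle\langle#1|}
\def\dC{\delta_{\mathrm C}}
\def\dQ{\delta_{\mathrm Q}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{\textbf{A Three-Halves Law for the Quantum Volunteer's Dilemma\\ with Private Costs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the volunteer's dilemma, a group obtains a benefit $b$ only if some member pays a cost. The existing quantum version improves on classical play by letting a referee's joint measurement decide who volunteers. We show that when costs are private, entanglement can help with no referee, no communication and no restriction on local operations. We take independent, identically distributed costs that are bounded away from zero and sometimes exceed $b$, and we study the least equilibrium probability that nobody volunteers, over all group sizes. If the costs have tail $x^{-\gamma+o(1)}$ with $\gamma>0$, then as $b\to\infty$ this probability is $b^{-\max\{1,\gamma\}+o(1)}$ with classically correlated signals and $b^{-\max\{1+\gamma/2,\gamma\}+o(1)}$ with entanglement. For $\gamma<2$ the advantage is polynomial, requires Bell nonlocality, and is attained by symmetric equilibria with one qutrit per player. At $\gamma=1$, entanglement raises the failure probability to the power $3/2$, up to logarithmic factors, and we prove that no cost distribution allows a larger power. These results hold with and without cost sharing. Without cost sharing, we also obtain a strict advantage at fixed $b$ for a class of distributions that includes sufficiently wide uniform ones.
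\end{abstract}

\section{Introduction}

The volunteer's dilemma of Diekmann \cite{diekmann} is the standard model of the bystander effect. Everyone gains if somebody acts, everyone would prefer that it be somebody else, and so there is a chance that nobody does. In the variant of Weesie and Franzen \cite{weesiefranzen}, those who act divide the cost.

Koh, Kumar and Goh \cite{koh} asked whether quantum mechanics can relieve this dilemma. In the Eisert--Wilkens--Lewenstein framework \cite{ewl}, they found symmetric equilibria that never fail to produce a volunteer, for $n\le 9$ players and for even $n$. That framework faces two well-known objections. It confines the players to a subset of the local unitaries \cite{benjaminhayden}, and it changes the rules, because a referee collects the qubits and a joint measurement dictates the actions \cite{vanenkpike}. Moreover, if costs are public and below the benefit, a classical lottery that names one volunteer is already fair, stable and efficient. This leaves a basic question open. Can entanglement make free, non-communicating bystanders more reliable than any classical prior coordination can?

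In this study, we answer the question in the standard model with private costs \cite{weesie,battaglini}. Each player's cost is drawn independently from one distribution, with smallest value $1$ and tail $Q(x)=\Pr(c>x)$. The cost may exceed the benefit $b$, so naming one volunteer no longer guarantees success. Before the costs are drawn, a source hands out either correlated classical signals or parts of a quantum state. Each player then learns her cost, measures as she likes, and chooses her own action. Let $\dC$ and $\dQ$ be the infimum of the probability that nobody volunteers, over all group sizes and all classical or quantum equilibria, respectively.

We obtain three results. First, for unbounded costs and large $b$, we construct symmetric equilibria that fail with probability $O(\sqrt{Q(b/2)}\,\ln b/b)$, and we prove a lower bound for all quantum equilibria. For power tails $Q(x)=x^{-\gamma+o(1)}$ with $\gamma>0$, our bounds determine both exponents as $b\to\infty$:
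\begin{align}
\dC=b^{-\max\{1,\gamma\}+o(1)},\qquad \dQ=b^{-\max\{1+\gamma/2,\;\gamma\}+o(1)}.
\label{eq:exponents}
\end{align}
For $\gamma<2$, large $b$ and large groups, every player then expects more than any player can in a classical correlated equilibrium. For unbounded costs of finite variance, the gain is at most a factor logarithmic in $1/\dQ$.

Second, we prove that $\dQ\ln(\e/\dQ)\ge\dC^{3/2}/8$ for every distribution and benefit in the model. The exponent $3/2$ is attained at $\gamma=1$. These two results hold with and without cost sharing.

Third, without cost sharing, a strict advantage needs neither heavy tails nor high stakes. For example, $\dQ<\dC=1/b$ for every $b>1$ when the cost is uniform on $[1,B]$ with $B\ge b+1$.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:prelim} introduces the game and bounds its classical equilibria. Section~\ref{sec:quantum} constructs the quantum equilibria and proves the lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

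\subsection{Related work}
\label{sec:related}

The game of \cite{koh} has since been analyzed with partial entanglement \cite{hebdon} and run on quantum hardware \cite{agreda}. Both studies keep the joint measurement. On the classical side, Weesie \cite{weesie} studied the dilemma with incomplete information. Battaglini and Palfrey \cite{battaglini} showed that, with private costs and no correlation device, each player's utility in a large group tends to that of a lone player with the lowest cost. In our units this corresponds to the failure probability $1/b$, which Theorem~\ref{thm:fixed} beats.

Our equilibrium notion is the quantum analogue of correlated equilibrium \cite{aumann,forges}, introduced by La Mura \cite{lamura} and developed by Auletta et al.\ \cite{auletta}. It gives no advantage under complete information \cite{zhang}. With private information, advantages are known \cite{lamura,brunner,pappa,abbott}, including unbounded ones \cite{groisman} and ones that use separable states \cite{wang}. The games in those works are built from Bell inequalities or pseudo-telepathy games. Entanglement has also been shown to help in cooperative tasks in distributed systems \cite{silva}. The game studied here comes unchanged from the social sciences: the players are selfish, their types are independent, and a player's payoff depends only on the actions and on her own type. We know of no earlier referee-free quantum advantage in it.

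We borrow three ideas. Our entangled states are superpositions of two product states, of the kind used in Hardy's paradox \cite{hardy}; see \cite{choudhary} for multipartite versions of the paradox. Best responses are Helstrom measurements \cite{helstrom}. The lower bounds begin with the envelope argument of mechanism design \cite{myerson}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Volunteer's dilemma with private costs}

There are $n\ge2$ players and a benefit $b>1$. Player $i$ privately learns her cost $c_i$. The costs are independent, with common distribution function $F$ and tail $Q=1-F$. Throughout, we assume that
\begin{align}
\min\operatorname{supp}F=1\qquad\text{and}\qquad q:=Q(b)>0.
\end{align}
For costs bounded away from zero, the first condition only fixes the unit.

The players choose $a_i=1$ (volunteer) or $a_i=0$ (abstain) simultaneously. Let $K=\sum_ia_i$. All payoffs are $0$ if $K=0$. Otherwise player $i$ receives
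\begin{align}
\$_i=b-a_i\,c_i\,w_K .
\end{align}
Here $w_k=1/k$ in the game \emph{with cost sharing} \cite{weesiefranzen,koh}, and $w_k=1$ in the game \emph{without cost sharing} \cite{diekmann}. Every statement applies to both games unless we say otherwise. The \emph{failure probability} is $\delta=\Pr(K=0)$. In both games, with $w_0:=0$,
\begin{align}
\E[Kw_K]\ge1-\delta .
\label{eq:burden}
\end{align}

Our bounds involve the number and the function
\begin{align}
r=\frac1b\inf_{1\le x\le b}xQ(x),\qquad L(\delta)=\delta\ln\frac{\e}{\delta}.
\end{align}
Note that $0<r\le\min\{q,1/b\}$, and that $L$ increases from $0$ to $1$ on $[0,1]$. If $v_1,\dots,v_n$ are random variables in $[0,1]$ and $D=\prod_i(1-v_i)$ has mean $\delta$, then
\begin{align}
\E\Big[D\sum_iv_i\Big]\le\E\Big[D\ln\frac1D\Big]\le\delta\ln\frac1\delta\le(1-\delta)L(\delta).
\label{eq:jensen}
\end{align}
The three steps use $v\le-\ln(1-v)$, Jensen's inequality, and $\delta\ln(1/\delta)\le1-\delta$. All our lower bounds are trivial when $\delta=1$, so we may divide by $1-\delta$ when proving them.

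\subsection{Classical volunteer's dilemma with correlated signals}

\begin{definition}[Classical equilibrium]
A \emph{classical equilibrium} consists of jointly distributed private signals, independent of the costs, and of possibly randomized strategies, such that each player's action is optimal given her signal and her cost. We write $\dC$ for the infimum of $\delta$ over all $n$ and all classical equilibria.
\end{definition}

Suppose that $k-1$ other players volunteer independently, each with probability $v$. A player of cost $c$ who volunteers instead of abstaining then gains
\begin{align}
g_k(v,c)=b(1-v)^{k-1}-cM_{k-1}(v),\qquad M_k(v):=\E\,w_{1+\mathrm{Bin}(k,v)} .
\end{align}
By Jensen's inequality, $1/(1+kv)\le M_k(v)\le1$. The gain changes sign at the cost
\begin{align}
T_k(v)=\frac{b(1-v)^{k-1}}{M_{k-1}(v)}\le b\big(1+(k-1)v\big)\e^{-(k-1)v}\le2b\,\e^{-(k-1)v/2}.
\label{eq:threshold}
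\end{align}
Our first lemma produces any desired threshold by mixing two consecutive group sizes.

\begin{lemma}
\label{lem:sizes}
Let $v\in(0,1)$ and $t\in(0,b]$. There are an integer $j\ge1$ with $T_{j+1}(v)<t\le T_j(v)$ and weights $z_k\ge0$, $k\in\{j,j+1\}$, such that
\begin{align}
\sum_kk\,z_k\,g_k(v,c)=t-c\qquad\text{for all }c.
\label{eq:interpolate}
\end{align}
Moreover, with $H=\sum_kz_kM_k(v)$,
\begin{align}
j\le1+\frac2v\ln\frac{2b}t,\qquad H\ge\frac1{j+2},\qquad b\sum_kz_k(1-v)^k\le3t(1-v)H .
\label{eq:sizebounds}
\end{align}
\end{lemma}

\begin{proof}
Since $T_1=b$ and $T_k\to0$, a suitable $j$ exists, and \eqref{eq:threshold} bounds it. We have $g_k=M_{k-1}\cdot(T_k-c)$, and $t$ is a convex combination of $T_j$ and $T_{j+1}$. This gives \eqref{eq:interpolate}. Comparing coefficients there yields $\sum_kkz_kM_{k-1}=1$ and $b\sum_kkz_k(1-v)^{k-1}=t$.

The quantity $kvM_{k-1}$ is the mean of $Kw_K$ for $K\sim\mathrm{Bin}(k,v)$, so it is nondecreasing in $k$. Hence $1\le\sum_k(k+1)z_kM_k\le(j+2)H$. Finally, $b\sum_kz_k(1-v)^k\le t(1-v)/j$, and $1/j\le3/(j+2)\le3H$.
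\end{proof}

\begin{theorem}
\label{thm:classical}
The classical game has the following properties.
\begin{enumerate}
\item Every classical equilibrium satisfies $L(\delta)\ge r$. Without cost sharing, it satisfies $\delta\ge r$.
\item For every $\epsilon>0$ and all large $n$, there is a symmetric classical equilibrium with one-bit signals and $\delta\le\min\{3r,1/b\}+\epsilon$. In particular, $\dC\le\min\{3r,1/b\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Condition on the signal of player $i$. Let $v_i$ be her probability of volunteering, $\pi_i$ the probability that nobody else volunteers, and $m_i\ge\pi_i$ the mean of $w_{1+K-a_i}$. She abstains when her cost exceeds $x_i=b\pi_i/m_i\le b$. So if $v_i>0$, then $x_i\ge1$ and $1-v_i\ge Q(x_i)$. The variable $D=\prod_j(1-v_j)$ has mean $\delta$, and
\begin{align}
\E[D\mid\text{signal of }i]=\pi_i(1-v_i)\ge r\,m_i\qquad\text{whenever }v_i>0 .
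\label{eq:classicallocal}
\end{align}
Multiply by $v_i$, take expectations and sum over $i$. This gives $\E[D\sum_iv_i]\ge r\,\E[Kw_K]$, so $L(\delta)\ge r$ by \eqref{eq:burden} and \eqref{eq:jensen}.

Without cost sharing, $m_i=1$. Multiply \eqref{eq:classicallocal} by $-\ln(1-v_i)$ instead, which is bounded because $v_i\le1-q$. With $Y=-\ln D$, we get $\E[DY]\ge r\,\E Y$. As $D$ is a decreasing function of $Y$, we also have $\E[DY]\le\delta\,\E Y$. Thus $\delta\ge r$ if $\E Y>0$, and otherwise $\delta=1$.

b) First use no signals. Kakutani's theorem gives $v_n$ with $\Pr(c<T_n(v_n))\le v_n\le F(T_n(v_n))$. This defines a symmetric equilibrium with threshold $T_n(v_n)$ and $\delta\le T_n(v_n)/b$. If $T_n(v_n)>1+\epsilon$, then $v_n\ge F(1+\epsilon)>0$, which contradicts \eqref{eq:threshold} for large $n$. This proves the bound $1/b+\epsilon$.

Now let $3r<1/b$. As $Q$ is right-continuous, we can choose $t\in(1,b]$ with $3tQ(t)<\min\{1,3br+\epsilon\}$. Apply Lemma~\ref{lem:sizes} with $v=F(t)$. The source picks $k$ with probability proportional to $z_k$ and invites $k$ uniformly random players, without revealing $k$. Invited players volunteer if $c\le t$, and the others abstain. By \eqref{eq:interpolate}, this is optimal for the invited players. The gain of an uninvited player is at most a positive multiple of $\sum_kz_k(1-k/n)\big(b(1-v)^k-M_k\big)$. As $n\to\infty$, this sum tends to at most $(3tQ(t)-1)H<0$. We therefore have an equilibrium for large $n$, and $\delta\le3tQ(t)/b$ by \eqref{eq:sizebounds} and $H\le\sum_kz_k$.
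\end{proof}

\section{Quantum volunteer's dilemma with private costs}
\label{sec:quantum}

\subsection{Game setup}

The players share a state $\rho$ on $\mathcal H_1\otimes\dots\otimes\mathcal H_n$. The dimensions are finite but arbitrary, and $\rho$ does not depend on the costs. Any local procedure that ends in a binary decision is described by an \emph{effect}, that is, an operator between $0$ and $I$. A strategy of player $i$ is therefore a measurable family of effects $(V_{i,c})_{c\ge1}$ on $\mathcal H_i$, where $V_{i,c}$ corresponds to volunteering at cost $c$.

Put $V_i=\E_cV_{i,c}$. Because the costs are independent, $\delta=\Tr[\rho\bigotimes_i(I-V_i)]$. For $S\subseteq[n]\setminus\{i\}$, let $\Pi_S$ act as $V_j$ on each $j\in S$, as $I-V_j$ on each other $j\ne i$, and as $I$ on $i$. Define
\begin{align}
\sigma_i=\Tr_{-i}[\rho\,\Pi_\emptyset],\qquad\tau_i=\sum_Sw_{|S|+1}\Tr_{-i}[\rho\,\Pi_S],\qquad X_i(c)=b\sigma_i-c\tau_i .
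\end{align}
Then $0\le\sigma_i\le\tau_i$. If player $i$ has cost $c$ and uses an effect $E$, her expected payoff is $b(1-\Tr\sigma_i)+\Tr[EX_i(c)]$. We call $X_i(c)$ her \emph{gain operator}.

\begin{definition}[Quantum equilibrium \cite{lamura,auletta}]
The state and strategies form a \emph{quantum equilibrium} if $V_{i,c}$ maximizes $\Tr[EX_i(c)]$ over all effects $E$, for every $i$ and every $c\ge1$. The equilibrium is \emph{symmetric} if $\rho$ is permutation invariant and all players use the same strategy. We write $\dQ$ for the infimum of $\delta$ over all $n$ and all quantum equilibria.
\end{definition}

Requiring optimality at every cost loses nothing, since changing a strategy on an $F$-null set affects no other player. The maximizers are the effects that act as $I$ on the positive eigenspaces of $X_i(c)$ and as $0$ on the negative ones \cite{helstrom}. The equilibria of Theorem~\ref{thm:classical}b) are quantum equilibria with diagonal states.

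\subsection{Analytical expressions for the gain operators}

In both of our constructions, each player holds a qutrit with basis $\ket0,\ket1,\ket\bot$. She abstains on $\ket\bot$, and also whenever her cost exceeds a threshold $t$. For $c\le t$ she uses
\begin{align}
V_c=\proj{e_{\beta_c}},\qquad\ket{e_\beta}=\sin\beta\,\ket0+\cos\beta\,\ket1 ,
\end{align}
with angles $\beta_c\in[0,\pi/4)$ that are not almost surely zero. Define $\theta\in(0,\pi/4)$ by
\begin{align}
\E[\sin2(\beta_c-\theta);\,c\le t]=0 .
\label{eq:theta}
\end{align}
Then $V=\E_cV_c$ has the eigenvectors $\ket{e_\theta}$ and $\ket f=\cos\theta\,\ket0-\sin\theta\,\ket1$. Put
\begin{align}
v_f=\bra fV\ket f=\E[\sin^2(\beta_c-\theta);\,c\le t],\qquad v_0=\bra0V\ket0=\E[\sin^2\beta_c;\,c\le t].
\label{eq:vs}
\end{align}

The source is specified by finitely many permutation-invariant vectors $\Phi\in(\mathbb C^2)^{\otimes m_\Phi}$, not necessarily normalized, with weights $z_\Phi\ge0$. Let $Z=\sum_\Phi z_\Phi\|\Phi\|^2$. With probability $z_\Phi\|\Phi\|^2/Z$, the source gives the normalized state $\Phi$ to $m_\Phi$ uniformly random \emph{invited} players and gives $\ket\bot$ to the rest. We always take $n\ge2\max_\Phi m_\Phi$.

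Let $X[\Phi](c)$ be the gain operator of one player, computed for $m_\Phi$ players with $\proj\Phi$ in place of $\rho$. Let $\Delta(\Phi)=\bra\Phi(I-V)^{\otimes m_\Phi}\ket\Phi$. The true gain operator is block diagonal, with
\begin{align}
\text{qubit block}&=\frac1{nZ}\sum_\Phi m_\Phi z_\Phi X[\Phi](c),
\label{eq:block}\\
\bot\text{ entry}&=\frac1Z\sum_\Phi z_\Phi\Big(1-\frac{m_\Phi}n\Big)\Big(b\,\Delta(\Phi)-c\,\|\Phi\|^2\,\E[w_{K+1}\mid\Phi]\Big).
\label{eq:idle}
\end{align}
The failure probability is $\delta=Z^{-1}\sum_\Phi z_\Phi\Delta(\Phi)$, which does not depend on $n$.

We use two kinds of vectors. The first is $\ket0^{\otimes k}$, whose gain operator is $g_k(v_0,c)\proj0$. For the second, fix $\varepsilon>0$ and put
\begin{gather}
\ket h=\ket0+\varepsilon\ket1,\qquad\mu=1+\varepsilon\cot\theta,\qquad W_m=\cos^{2(m-1)}\theta,\nonumber\\
\ket{\Psi_m}=\mu\ket0^{\otimes m}-\frac{\varepsilon\sqrt{W_m}}{\sin\theta}\,\ket f^{\otimes m}.
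\end{gather}

\begin{lemma}
\label{lem:hardy}
The gain operator of $\Psi_m$ is
\begin{align}
X[\Psi_m](c)=W_m\,g_m(v_f,c)\proj h+\mu^2\big(g_m(v_0,c)-W_m\,g_m(v_f,c)\big)\proj0 .
\label{eq:hardy}
\end{align}
The coefficient of $\proj0$ has the form $A_m-B_mc$, where
\begin{align}
0\le A_m\le b\,m\,\mu^2\sin^2\theta\,\big(Q(t)+v_f\big),\qquad0\le B_m\le\mu^2 .
\end{align}
\end{lemma}

\begin{proof}
Since $\mu\ket0-\ket h=(\varepsilon/\sin\theta)\ket f$, we can split off the first player:
\begin{align*}
\ket{\Psi_m}=\sqrt{W_m}\,\ket h\ket{O}+\mu\ket0\ket{O'},\qquad\ket O=\ket f^{\otimes(m-1)},\qquad\ket{O'}=\ket0^{\otimes(m-1)}-\sqrt{W_m}\,\ket O .
\end{align*}
The vector $\ket O$ is an eigenvector of every $\Pi_S$ and is orthogonal to $\ket{O'}$. So the cross terms vanish, and $\bra{O'}\Pi_S\ket{O'}$ equals the expectation of $\Pi_S$ in $\ket0^{\otimes(m-1)}$ minus $W_m\bra O\Pi_S\ket O$. This proves \eqref{eq:hardy}.

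Both $A_m/(b\mu^2)$ and $B_m/\mu^2$ are expectations of effects in $\ket{O'}$, which has norm at most $1$. Hence both lie in $[0,1]$. Since $\Tr V=F(t)$, we have
\begin{align*}
1-v_0=\cos^2\theta\,(1-v_f)+\sin^2\theta\,\big(Q(t)+v_f\big).
\end{align*}
Therefore $A_m/(b\mu^2)=(1-v_0)^{m-1}-\big(\cos^2\theta\,(1-v_f)\big)^{m-1}\le m\sin^2\theta\,(Q(t)+v_f)$.
\end{proof}

These formulas let us build exact equilibria. We prescribe a gain operator $X^*(c)$ and let $V_c$ be a best response to it. This determines $\theta$, $v_f$ and $v_0$. We then apply Lemma~\ref{lem:sizes} twice to make \eqref{eq:block} proportional to $X^*(c)$: the vectors $\Psi_m$ supply the $\proj h$ term, and the vectors $\ket0^{\otimes k}$ supply the remainder.

\subsection{Symmetric equilibria for large benefits}

\begin{theorem}
\label{thm:large}
Suppose that $Q(x)>0$ for all $x$. There are constants $C$ and $b_0$, depending only on $F$, such that for every $b\ge b_0$ and all sufficiently large $n$, there is a symmetric quantum equilibrium with one qutrit per player and
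\begin{align}
\delta\le C\,\frac{\sqrt{Q(b/2)}\,\ln b}{b}.
\end{align}
\end{theorem}

\begin{proof}
Put $\eta=\sqrt{Q(b/2)}$, so that $\eta\to0$ as $b\to\infty$. Let $C_0\ge1$ be a constant, to be chosen below. If $\eta\le C_0/b$, then $r\le\eta^2\le C_0\eta/b$. If $\eta\ge1/(C_0\ln b)$, then $r\le1/b\le C_0\eta\ln b/b$. In either case Theorem~\ref{thm:classical}b) suffices. We may thus assume that
\begin{align}
\frac{C_0}b\le\eta\le\frac1{C_0\ln b}.
\label{eq:range}
\end{align}
Below, $b$ is large, and all implied constants depend on $F$ but not on $C_0$.

\medskip\noindent\underline{Step 1: the measurements.} Take $\varepsilon=1$, $t=b/2$ and $t'=\eta\ln(1/\eta)<1/2$. Prescribe
\begin{align}
X^*(c)=\frac\eta t(t-c)\proj h+(t'-c)\proj0 .
\end{align}
For $c>t$ this is negative semidefinite. For $1\le c\le t$,
\begin{align*}
X^*(c)=(c-t')\begin{pmatrix}\xi-1&\xi\\\xi&\xi\end{pmatrix},\qquad\xi=\eta\,\frac{1-c/t}{c-t'}\in[0,2\eta].
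\end{align*}
The determinant is nonpositive, and the top eigenvector is $\ket{e_{\beta_c}}$ with $\tan2\beta_c=2\xi$. With these angles, $V_c$ is a best response to $X^*(c)$ for every $c\ge1$.

As $b\to\infty$, the ratio $\beta_c/\eta$ stays in $[0,2]$ and tends to $1/c$ for each $c$. Dominated convergence in \eqref{eq:theta} and \eqref{eq:vs} gives
\begin{align}
\theta/\eta\to\E[c^{-1}],\qquad v_f/\eta^2\to\Var(c^{-1}),\qquad v_0/\eta^2\to\E[c^{-2}].
\end{align}
All three limits are positive, because $c$ is not constant. Also $\mu\sin\theta=\sin\theta+\cos\theta\le\sqrt2$, so $\mu=O(1/\eta)$.

\medskip\noindent\underline{Step 2: the entangled components.} Apply Lemma~\ref{lem:sizes} to $(v_f,t)$, obtaining $j$ and weights $z_m$ for $m\in\{j,j+1\}$. From $T_{j+1}<b/2$ we get $(1-v_f)^j<1/2$, and so $j>1/(2v_f)$. Together with \eqref{eq:sizebounds}, this gives $j=\Theta(\eta^{-2})$. Hence $W_m$ and $M_{m-1}(v_f)$ are bounded below by positive constants.

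Give $\Psi_m$ the weight $y_m=\eta z_m/(tW_m)$. Since $\sum_mmz_mM_{m-1}(v_f)=1$, we have $\sum_mmy_m=O(\eta/b)$. Since $Q(t)+v_f=O(\eta^2)$, Lemma~\ref{lem:hardy} gives $A_m=O(b)$ and $B_m=O(\eta^{-2})$. Therefore
\begin{align}
\sum_mmy_mX[\Psi_m](c)=\frac\eta t(t-c)\proj h+(\alpha-\alpha'c)\proj0,
\label{eq:entangledsum}
\end{align}
with $0\le\alpha=O(\eta)$ and $0\le\alpha'=O(1/(\eta b))$. For large $b$ we have $\alpha\le t'/2$. By \eqref{eq:range}, a large $C_0$ ensures $\alpha'\le1/2$.

Failure requires that all players other than the first abstain, so $b\,\Delta(\Psi_m)\le\Tr X[\Psi_m](0)$. Taking the trace of \eqref{eq:entangledsum} at $c=0$ gives
\begin{align}
b\sum_my_m\Delta(\Psi_m)\le\frac{2\eta+\alpha}j=O(\eta^3).
\label{eq:entangledfailure}
\end{align}

\medskip\noindent\underline{Step 3: the product components.} The difference between $X^*(c)$ and \eqref{eq:entangledsum} is
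\begin{align*}
(1-\alpha')(t''-c)\proj0,\qquad t''=\frac{t'-\alpha}{1-\alpha'}\in[t'/2,\,2t'].
\end{align*}
In particular, $1/b\le t''\le2\eta\ln b$. Apply Lemma~\ref{lem:sizes} to $(v_0,t'')$, and multiply its weights by $1-\alpha'$ to obtain weights $y'_k$ for the vectors $\ket0^{\otimes k}$. The qubit block \eqref{eq:block} now equals $X^*(c)/(nZ)$, so the invited players respond optimally. Put $H'=\sum_ky'_kM_k(v_0)$. By \eqref{eq:sizebounds},
\begin{align}
k=O(\eta^{-2}\ln b),\qquad H'=\Omega(\eta^2/\ln b),\qquad b\sum_ky'_k(1-v_0)^k\le3t''H'.
\label{eq:productfailure}
\end{align}

\medskip\noindent\underline{Step 4: failure and the uninvited players.} Adding \eqref{eq:entangledfailure} and \eqref{eq:productfailure}, we find that the components together satisfy
\begin{align*}
b\sum_\Phi z_\Phi\Delta(\Phi)\le C_1\,\eta\ln b\cdot H',
\end{align*}
where $C_1$ depends only on $F$. As $Z\ge\sum_ky'_k\ge H'$, this gives $\delta\le C_1\eta\ln b/b$. For $c\ge1$, the entry \eqref{eq:idle} is at most $(C_1\eta\ln b-\frac12)H'/Z$. By \eqref{eq:range}, this is nonpositive once $C_0\ge2C_1$. Hence the uninvited players also respond optimally.
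\end{proof}

In the range \eqref{eq:range}, the proof needs only $n=O(\ln b/Q(b/2))$ players. For $Q(x)=1/x$, this is $O(b\ln b)$.

\subsection{Symmetric equilibria for a fixed benefit}

We now keep $b$ fixed and use only the costs near the bottom of the support.

\begin{theorem}
\label{thm:fixed}
Consider the game without cost sharing, and fix $b>1$. Suppose that on some interval $[1,1+x_0]$, the cost distribution is given by a density with values in $[\kappa_-,\kappa_+]\subset(0,\infty)$. Then there is $\delta^*<1/b$ such that, for all large $n$, some symmetric quantum equilibrium with one qutrit per player has failure probability $\delta^*$. If also $xQ(x)\ge1$ on $[1,b]$, then $\dQ<\dC=1/b$.
\end{theorem}

All the hypotheses hold for the uniform distribution on $[1,B]$ with $B\ge b+1$. Indeed, $xQ(x)$ is then concave on $[1,b]$ and is at least $1$ at both endpoints. They also hold for $Q(x)=x^{-\gamma}$ with $0<\gamma\le1$.

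\begin{proof}
If $xQ(x)\ge1$ on $[1,b]$, then $r=1/b$, so the last assertion follows from the first and Theorem~\ref{thm:classical}. To prove the first, shrink $x_0$ so that $x_0\le1/2$ and $1+x_0<b$.

\medskip\noindent\underline{Step 1: the parameters.} For $R\ge2$ and $x\in(0,x_0]$, put
\begin{gather*}
t=1+x,\qquad t_0=1-\frac xR,\qquad P=F(t),\qquad\chi(c)=\frac{t-c}{c-t_0},\\
N=\E[\chi\mid c\le t],\qquad\nu=\frac{\Var(\chi\mid c\le t)}{N^2}.
\end{gather*}
In terms of $y=(c-1)/x$, we have $\chi=(1-y)/(y+1/R)$. Given $c\le t$, the density of $y$ on $[0,1]$ lies between $\kappa_-/\kappa_+$ and $\kappa_+/\kappa_-$. Hence $N=\Theta(\ln R)$ and $\nu=\Theta(R/\ln^2R)$ as $R\to\infty$, uniformly in $x$.

We claim that for every large $R$, some $x\in(0,x_0]$ solves
\begin{align}
t\Big(\frac tb\Big)^{1/\nu}=\frac{3t+Nt_0}{N+3}.
\label{eq:match}
\end{align}
Both sides are continuous in $x$. As $x\to0$ with $R$ fixed, the right side tends to $1$, while the upper limit of the left side is below $1$. At $x=x_0$, as $R\to\infty$, the left side tends to $1+x_0$ and the right side to $1$. The intermediate value theorem proves the claim.

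Let $t_1\in(t_0,t)$ be the common value in \eqref{eq:match}, and put $\lambda=\ln(b/t)/(P\nu)$. Then $t_1=t\e^{-P\lambda}$, so $P\lambda\le\ln(t/t_0)\le2x$. Since $P\ge\kappa_-x$, we get $\lambda\le2/\kappa_-$. We can therefore fix $R$, and a solution $x$, such that $N>4\e^\lambda$. From now on, only $\varepsilon$ varies, and it tends to $0$.

\medskip\noindent\underline{Step 2: the measurements.} Prescribe
\begin{align*}
X^*(c)=(t-c)\big(\proj h-\proj0\big)-N(c-t_0)\proj0=\begin{pmatrix}-N(c-t_0)&\varepsilon(t-c)\\\varepsilon(t-c)&\varepsilon^2(t-c)\end{pmatrix}.
\end{align*}
For $c>t$ this is negative semidefinite, because $N\ge1$. For $1\le c\le t$ the determinant is nonpositive, and the top eigenvector is $\ket{e_{\beta_c}}$ with $\beta_c=\varepsilon\chi(c)/N+O(\varepsilon^3)$, uniformly in $c$. These angles give best responses, and they satisfy
\begin{align*}
\theta\sim\varepsilon,\qquad\mu\to2,\qquad v_f\sim P\nu\varepsilon^2,\qquad v_0\sim P(1+\nu)\varepsilon^2 .
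\end{align*}

\medskip\noindent\underline{Step 3: the state.} Apply Lemma~\ref{lem:sizes} to $(v_f,t)$, and give $\Psi_m$ the weight $y_m=z_m/W_m$. Without cost sharing, $T_k(v)=b(1-v)^{k-1}$ and $\sum_mmz_m=1$. Hence both sizes satisfy $\varepsilon^2m\to\lambda$, and
\begin{align*}
W_m\to\e^{-\lambda},\qquad\sum_mmy_m\to\e^\lambda,\qquad b(1-v_0)^{m-1}\to b\,\e^{-P(1+\nu)\lambda}=t_1 .
\end{align*}
By Lemma~\ref{lem:hardy}, the difference $X^*(c)-\sum_mmy_mX[\Psi_m](c)$ is $\proj0$ times the affine function
\begin{align*}
(\mu^2-1)(t-c)+N(t_0-c)-\mu^2\sum_mmy_m\,g_m(v_0,c).
\end{align*}
By \eqref{eq:match}, its coefficients tend to those of $(N+3-4\e^\lambda)(t_1-c)$. For small $\varepsilon$ it therefore equals $\zeta(t''-c)$, with $\zeta>0$ and $t''\to t_1$.

Apply Lemma~\ref{lem:sizes} to $(v_0,t'')$, and add the vectors $\ket0^{\otimes k}$ with its weights multiplied by $\zeta$. The qubit block now equals $X^*(c)/(nZ)$, so the invited players respond optimally. Since $\ln(b/t_1)=P(1+\nu)\lambda$, these sizes also satisfy $\varepsilon^2k\to\lambda$.

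\medskip\noindent\underline{Step 4: failure and the uninvited players.} The trace of the qubit block is
\begin{align*}
b\,\Pr(i\text{ is invited and nobody else volunteers})-c\,\Pr(i\text{ is invited}).
\end{align*}
Comparing this with $\Tr X^*(c)=N(t_0-c)+\varepsilon^2(t-c)$ gives
\begin{align*}
\Pr(K=0\mid i\text{ is invited})\le\frac{Nt_0+\varepsilon^2t}{b(N+\varepsilon^2)}\longrightarrow\frac{t_0}b .
\end{align*}
Given the component $\Phi$, failure is independent of whether $i$ is invited. Conditioning on an invitation reweights the components by $m_\Phi$, and conditioning on its absence reweights them by $n-m_\Phi$. All the sizes are $(1+o(1))\lambda/\varepsilon^2$. So both reweightings change probabilities by a factor $1+o(1)$, uniformly in $n\ge2\max_\Phi m_\Phi$.

It follows that $\delta$ and $\Pr(K=0\mid i\text{ is uninvited})$ are both at most $t_0/b+o(1)$. Since $t_0<1$, both are below $1/b$ for a small fixed $\varepsilon$. The second bound shows that an uninvited player prefers to abstain at every cost $c\ge1$.
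\end{proof}

\subsection{Optimality}

We now bound all quantum equilibria, symmetric or not, for any number of players and in any dimension. Fix an equilibrium and a player, and drop her index. Let $c$ and $c'$ be independent costs, and define
\begin{gather*}
s(c)=\Tr[\sigma V_c],\qquad p(c)=\Tr[\tau V_c],\\
G=\E\big(s(c)-s(c')\big)_+,\qquad J=\Tr[\sigma V(I-V)].
\end{gather*}
Thus $s(c)$ is the probability that she is the only volunteer, and $c\,p(c)$ is her expected expense. The first lemma shows that incentives force $s$ to vary with the cost.

\begin{lemma}
\label{lem:incentives}
The functions $s$ and $p$ are nonincreasing, vanish for $c>b$, and satisfy
\begin{align}
p(c)=b\int_c^\infty\big(s(c)-s(x)\big)\frac{dx}{x^2}.
\label{eq:envelope}
\end{align}
Every nondecreasing $\phi:[1,\infty)\to[0,\infty)$ that is constant on $(b,\infty)$ satisfies
\begin{align}
b\int_1^\infty\phi(x)\frac{dx}{x^2}\le\frac1r\,\E\phi(c').
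\label{eq:dominance}
\end{align}
Consequently, $G\ge r\,\E p$.
\end{lemma}

\begin{proof}
For $c<c'$, neither cost type gains by imitating the other, so
\begin{align*}
c\big(p(c)-p(c')\big)\le b\big(s(c)-s(c')\big)\le c'\big(p(c)-p(c')\big).
\end{align*}
This gives monotonicity. Let $U(c)=bs(c)-cp(c)$. Since $0\le U(c)\le(b-c)p(c)$ and $0\le s\le p$, all three functions vanish for $c>b$. The function $U(c)=\max_{c'}(bs(c')-cp(c'))$ is convex and Lipschitz, with $U'=-p$ almost everywhere. Hence $(U/c)'=-bs/c^2$ almost everywhere, and integrating from $c$ to $\infty$ gives \eqref{eq:envelope}.

By decomposing $\phi$ into level sets, it suffices to check \eqref{eq:dominance} for the indicators of $(x,\infty)$ and $[x,\infty)$ with $1\le x\le b$. For these it follows from $b/x\le Q(x)/r$. Finally, take $\phi(x)=(s(c)-s(x))_+$ in \eqref{eq:dominance}, use \eqref{eq:envelope}, and average over $c$.
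\end{proof}

The second lemma limits how much a quantum strategy can make $s$ vary for a given $J$. Put
\begin{align*}
d(c,c')=\Tr\big[\sigma(V_c+V_{c'}-V_cV_{c'}-V_{c'}V_c)\big].
\end{align*}
The operator in parentheses equals $(V_c-V_{c'})^2+(V_c-V_c^2)+(V_{c'}-V_{c'}^2)$, so $d\ge0$. By independence, $\E d=2J$.

\begin{lemma}
\label{lem:geometry}
The following inequalities hold:
\begin{enumerate}
\item $G\le\sqrt{2/q}\;J$;
\item $s(c)-s(c')\le d(c,c')+4c\,p(c)/b$ for all $c,c'\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Let $u=\sqrt{s(c)}$ and $u'=\sqrt{s(c')}$. In the Hilbert--Schmidt norm, $\|V\sigma^{1/2}\|\le\E\|V_c\sigma^{1/2}\|\le\E u$, because $V_c^2\le V_c$. Hence
\begin{align*}
J=\E u^2-\|V\sigma^{1/2}\|^2\ge\Var u .
\end{align*}
As $u=0$ with probability at least $q$, the Cauchy--Schwarz inequality gives $(\E u)^2\le(1-q)\E u^2$. Equivalently, $\E u^2\le\Var u/q$. A second application gives
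\begin{align*}
G=\tfrac12\E\big[|u-u'|(u+u')\big]\le\tfrac12\sqrt{2\Var u}\,\sqrt{4\,\E u^2}\le\sqrt{2/q}\,\Var u .
\end{align*}

b) By monotonicity, we may assume that $c<c'$. Write $E=V_c$ and $E'=V_{c'}$. Expanding $d$ shows that
\begin{align*}
s(c)-s(c')=d(c,c')-2\re\Tr[\sigma E'(I-E)].
\end{align*}
Since $E$ is a best response, $(I-E)X(c)E=0$. That is, $(I-E)\sigma E=\frac cb(I-E)\tau E$. Using $(I-E)E'(I-E)\ge0$, we get
\begin{align*}
\re\Tr[\sigma E'(I-E)]\ge\re\Tr[\sigma EE'(I-E)]=\frac cb\Big(\re\Tr[\tau EE']-\Tr[\tau EE'E]\Big).
\end{align*}
Here $|\Tr[\tau EE']|\le\sqrt{p(c)p(c')}\le p(c)$ and $\Tr[\tau EE'E]\le p(c)$. The right side is therefore at least $-2c\,p(c)/b$.
\end{proof}

An equilibrium is \emph{Bell local} if its distribution of actions given the costs can be reproduced as follows: a variable $\Lambda$ is drawn independently of the costs, and each player $i$ then volunteers independently with some probability $v_i(c_i,\Lambda)$. Every equilibrium with a fully separable state is Bell local. A Bell-local equilibrium of a Bayesian game need not be classical \cite{wang}, so we treat this case separately.

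\begin{theorem}
\label{thm:lower}
Let $\delta$ be the failure probability of any quantum equilibrium.
\begin{enumerate}
\item If the equilibrium is Bell local, then $L(\delta)\ge r$.
\item In all cases, $L(\delta)\ge r\sqrt{q/2}$.
\item If $Q(x)>0$ for all $x$, and $c_0$ satisfies $F(c_0)\ge1/2$, then
\begin{align}
L(\delta)\ge\frac{Q(8c_0)}{14}\,\min\Big\{r,\frac{\sqrt q}b\Big\}.
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:burden}, we have $\sum_i\E p_i=\E[Kw_K]\ge1-\delta$.

a) Put $v_i=\E_cv_i(c,\Lambda)$ and $D=\prod_i(1-v_i)$, so that $\E D=\delta$. Since $y-y'\le y(1-y')$ for $y,y'\in[0,1]$,
\begin{align*}
\big(s_i(c)-s_i(c')\big)_+\le\E_\Lambda\Big[v_i(c,\Lambda)\big(1-v_i(c',\Lambda)\big)\prod_{j\ne i}(1-v_j)\Big].
\end{align*}
Averaging over $c$ and $c'$ gives $G_i\le\E[Dv_i]$. Lemma~\ref{lem:incentives} and \eqref{eq:jensen} now yield $r(1-\delta)\le(1-\delta)L(\delta)$.

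b) The observables $V_1,\dots,V_n$ act on different systems, so they can be measured jointly in $\rho$. Let $v_1,\dots,v_n$ be the outcomes and put $D=\prod_i(1-v_i)$. Then $\E D=\delta$ and $\E[Dv_i]=J_i$. By \eqref{eq:jensen},
\begin{align}
\sum_iJ_i\le(1-\delta)L(\delta)\le L(\delta)\sum_i\E p_i .
\label{eq:global}
\end{align}
Lemmas~\ref{lem:incentives} and~\ref{lem:geometry}a) give $J_i\ge r\sqrt{q/2}\,\E p_i$, and the claim follows.

c) Fix a player and a cost $c\le c_0$. Put $\ell=4c\,p(c)/b$ and $\phi(x)=(s(c)-s(x)-\ell)_+$. Split the integral \eqref{eq:envelope} at $8c$, and use $s(c)-s(x)\le\ell+\phi(x)$ beyond that point:
\begin{align*}
p(c)\le b\big(s(c)-s(8c_0)\big)+\frac{b\ell}{8c}+b\int_1^\infty\phi(x)\frac{dx}{x^2}.
\end{align*}
The middle term is $p(c)/2$. We bound the first term by the monotonicity of $s$, and the last by \eqref{eq:dominance} and Lemma~\ref{lem:geometry}b):
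\begin{align*}
\frac{p(c)}2\le\frac b{Q(8c_0)}\,\E_{c'}\big(s(c)-s(c')\big)_++\frac1r\,\E_{c'}d(c,c').
\end{align*}
Now integrate over $c\le c_0$. As $p$ is nonincreasing, $\E[p;\,c\le c_0]\ge\frac12\E p$. With Lemma~\ref{lem:geometry}a), we obtain
\begin{align*}
\E p\le\frac{4bG}{Q(8c_0)}+\frac{8J}r\le\Big(\frac{4\sqrt2\,b}{Q(8c_0)\sqrt q}+\frac8r\Big)J\le\frac{14\,J}{Q(8c_0)\min\{r,\sqrt q/b\}}.
\end{align*}
Summing over the players and applying \eqref{eq:global} completes the proof.
\end{proof}

This proof also shows where the advantage comes from. In a local model, a variation of $s$ across costs contributes linearly to the lower bound on failure. In a quantum model, it need only contribute through the variance of the amplitude $\sqrt s$, which is of second order when the variation is small. Theorem~\ref{thm:large} exploits this difference.

\begin{corollary}[Three-halves law]
For every cost distribution and benefit in our model,
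\begin{align}
\dQ\ln\frac{\e}{\dQ}\ge\frac{\dC^{3/2}}8 .
\end{align}
The exponent is optimal: for $Q(x)=1/x$, we have $\dQ=\dC^{3/2}$ up to factors polynomial in $\ln b$, as $b\to\infty$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:lower}b) with $q\ge r\ge\dC/3$ and $3^{3/2}\sqrt2<8$. For $Q(x)=1/x$, we have $r=q=1/b$. Theorem~\ref{thm:classical} places $\dC$ between $\Omega(1/(b\ln b))$ and $1/b$. Theorems~\ref{thm:lower}b) and~\ref{thm:large} place $\dQ$ between $\Omega(b^{-3/2}/\ln b)$ and $O(b^{-3/2}\ln b)$.
\end{proof}

\begin{corollary}
Suppose that $Q(x)>0$ for all $x$.
\begin{enumerate}
\item If $Q(x)=x^{-\gamma+o(1)}$ with $\gamma>0$, then \eqref{eq:exponents} holds as $b\to\infty$.
\item If moreover $\gamma<2$, then for every large $b$ and all sufficiently large $n$, the equilibrium of Theorem~\ref{thm:large} is not Bell local. It gives every player a higher ex ante payoff than any player receives in any classical equilibrium, of any group size.
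\item If $x^2Q(x)$ is bounded, as it is when the cost has finite variance, then $\dC\le C\,\dQ\ln(\e/\dQ)$ for all $b>1$, where $C$ depends only on $F$.
\end{enumerate}
\end{corollary}

\begin{proof}
a) We have $r=b^{-\max\{1,\gamma\}+o(1)}$. Both $\sqrt q/b$ and $\sqrt{Q(b/2)}/b$ equal $b^{-1-\gamma/2+o(1)}$. Theorem~\ref{thm:classical} gives the exponent of $\dC$. Theorems~\ref{thm:classical}b) and~\ref{thm:large} bound $\dQ$ from above, and Theorem~\ref{thm:lower}c) gives the matching bound from below.

b) For large $b$, condition \eqref{eq:range} holds and the constructed equilibrium has $L(\delta)<r$. So it is not Bell local, by Theorem~\ref{thm:lower}a), and $\delta<\dC$, by Theorem~\ref{thm:classical}a). For fixed $b$, a given player is invited with probability $O(1/n)$ and never pays more than $b$. Her payoff thus tends to $b(1-\delta)$ as $n\to\infty$. In a classical equilibrium, no player's payoff exceeds $b(1-\dC)$.

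c) If $x^2Q(x)\le A^2$ for all $x$, then $\sqrt q/b\ge q/A\ge r/A$. Apply Theorem~\ref{thm:lower}c) and $r\ge\dC/3$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have shown that entanglement can reduce the bystander effect without changing the rules of the volunteer's dilemma, when costs are private and the group is large. For power-law costs and large benefits, we determined the optimal classical and quantum exponents, which differ exactly when the tail index is below $2$. Over all cost distributions in our model, the largest power to which entanglement can raise the failure probability is $3/2$, up to logarithmic factors.

Several questions remain. Our general upper and lower bounds differ by logarithms and by the use of $Q(b/2)$ in place of $Q(b)$. Theorem~\ref{thm:fixed} does not quantify its advantage, and we have not proved it with cost sharing. We have also not determined the smallest group that shows an advantage, the effect of noise, or the best exponent available to general no-signalling devices.

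\end{document}
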